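# Maximum-Gain Working Set Selection Converges at Nearly the Greedy Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hybrid maximum-gain (HMG) selection trains a support vector machine by choosing the best pair of variables that shares an index with the previous pair. It switches to the most violating pair when both previous variables lie within a safety margin of their bounds. Glasmachers and Igel proved that all limit points are optimal, provided that the margin is positive and all principal 2×2 submatrices of the kernel matrix are positive definite. We remove both assumptions, show that the whole sequence converges linearly, and give explicit iteration bounds. With margin zero and rational data, HMG meets the standard guarantee for exhaustive search over all pairs up to a squared logarithmic factor, although its selection takes only linear time. For arbitrary real data and any margin, the overhead is polynomial in the number of variables. An example shows that a logarithmic overhead can occur.

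**Keywords:** working set selection, sequential minimal optimization, support vector machines, iteration complexity, amortized analysis

## 1. Introduction

We study sequential minimal optimization (SMO; Platt, 1999), which trains a support vector machine (SVM) by optimizing two dual variables at a time. On large problems, most of its time goes into computing rows of the kernel matrix. Glasmachers and Igel (2006) therefore proposed keeping one variable of the previous working set, so that at most one new row is needed. Their Theorem 1 shows that a safeguarded version of this rule has only optimal limit points. It gives no rate.

The obstacle to a rate is that the retained variables may lie arbitrarily close to their bounds. A single iteration may then gain almost nothing. We show that such iterations cannot be much more frequent than productive ones. Section 2 states the result, Section 3 proves it, and Section 4 gives a lower bound.

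### 1.1 The Optimization Problem

Let $\ell\ge2$, $C>0$, $v\in\mathbb R^\ell$, $z\in\mathbb R$ and $y\in\{\pm1\}^\ell$, and let $Q$ be symmetric and positive semi-definite. The problem is

$$\mathcal P:\qquad\text{maximize } f(\alpha)=v^T\alpha-\tfrac12\alpha^TQ\alpha\quad\text{subject to } y^T\alpha=z,\ \ 0\le\alpha_i\le C .$$

SVM training is the case $v=(1,\dots,1)^T$, $z=0$. Write $f^*$ for the optimal value, $\Delta(\alpha)=f^*-f(\alpha)$ for the gap, and $\operatorname{dist}(\alpha)$ for the 1-norm distance to the set of optimal points.

Fix a feasible, non-optimal start $\alpha^{(0)}$ with gap $\Delta_0$. Let $R$ be the smallest and $\mu$ the largest constant such that

$$\operatorname{dist}(\alpha)\le R,\qquad \Delta(\alpha)\ge\tfrac\mu2\operatorname{dist}(\alpha)^2$$

for all feasible $\alpha$ with $\Delta(\alpha)\le\Delta_0$. Clearly $R\le\ell C$, and Lemma 4 recalls why $\mu>0$. Let $L>0$ be an upper bound on the *curvatures*

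$$\kappa_{ij}=Q_{ii}+Q_{jj}-2y_iy_jQ_{ij}.$$

For Gaussian kernels one can take $L=2$. Logarithms have base two, and all constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 1.2 Working Set Selection

We use the coordinates $\beta_i=y_i\alpha_i$. Each ranges over an interval of length $C$, and their sum is fixed. The words *raise*, *lower*, *upper bound* and *lower bound* refer to these coordinates. Put $G_i=\partial f/\partial\beta_i$.

The *move* $(i,j)$ of length $s$ raises $\beta_i$ and lowers $\beta_j$ by $s$. Its *violation* is $G_i-G_j$. In iteration $t$, SMO selects a pair $B^{(t)}$ and maximizes $f$ over it exactly, passing from $\alpha^{(t-1)}$ to $\alpha^{(t)}$. If no gain is possible on the pair, the point stays unchanged.

The *most violating pair* (MVP) consists of a variable with largest $G_i$ among those that can be raised and a variable with smallest $G_j$ among those that can be lowered.

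### 1.3 Related Methods

Glasmachers (2008) simplified the convergence proof for HMG by showing how a violating pair yields another one through any given free variable. Our Lemma 7 starts from the same idea. We know of no published rate for HMG.

Rates are available for other rules. Following Hush and Scovel (2003), List and Simon (2007) select rate certifying pairs in linear time and reach gap $\varepsilon$ in a number of iterations of order

$$\ell\log(\Delta_0/\varepsilon)+L\ell^2C^2/\varepsilon. \tag{1}$$

List and Simon (2009) treat suitable implementations of MVP and of second order selection. They obtain rates of order $1/\varepsilon$ in general and $\log(1/\varepsilon)$ for positive definite $Q$.

Ramesh et al. (2023) analyze two further rules. The first, GS-q, needs $O((\ell L/\mu_2)\log(\Delta_0/\varepsilon))$ iterations, where $\mu_2$ is a Euclidean counterpart of $\mu$. Its selection takes time quadratic in $\ell$. The second, GS-1, has a dimension-independent linear rate in the 1-norm, but may change many variables in one iteration.

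More recently, Lee and Yun (2026) proved linear convergence of an almost cyclic method that caps its steps to keep a reference variable away from its bounds. They assume that every point of the level set has a free variable. Gupta (2026) obtains explicit linear rates for the hard-margin problem using block and away steps.

## 2. Maximum-Gain Working Set Selection

We first collect the elementary properties of a step. Then we recall the selection rule and state the main result.

### 2.1 The Gain of a Step

A feasible move $(i,j)$ of length $s$ and violation $\nu$ gains

$$s\nu-\tfrac12\kappa_{ij}s^2\ \ge\ s\nu-\tfrac12Ls^2. \tag{2}$$

For an iteration $t$ with gain $g_t>0$, let $s_t,\nu_t,\kappa_t$ be the length, initial violation and curvature of its move. Exact maximization gives $\kappa_ts_t\le\nu_t$, and hence

$$\tfrac12\nu_ts_t\le g_t\le\nu_ts_t,\qquad \kappa_ts_t^2\le2g_t. \tag{3}$$

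The step is *clipped* if one of its variables ends at a bound. Otherwise $\nu_t=\kappa_ts_t$, and its two variables have equal derivatives afterwards.

The matrix $K_{ij}=y_iy_jQ_{ij}$ is positive semi-definite. By the Cauchy–Schwarz inequality, the step changes any difference $G_i-G_j$ by at most

$$\sqrt{\kappa_{ij}\kappa_t}\,s_t\le\min\{Ls_t,\sqrt{2Lg_t}\}. \tag{4}$$

### 2.2 Hybrid Maximum-Gain Selection

The *size* $\delta_i=\min\{\alpha_i,C-\alpha_i\}$ of a variable is its distance to the nearest bound. The variable is *free* if $\delta_i>0$. The two elements of $B^{(t-1)}$ are the *pivots* of iteration $t$. Fix $\eta\in[0,1/2)$ and put $\tau=\eta C$.

> **HMG selection in iteration $t$** (Glasmachers and Igel, 2006)
>
> 1. If $t=1$, take any pair.
> 2. Otherwise, if both pivots have size at most $\tau$, take a most violating pair (an *MVP iteration*).
> 3. Otherwise, take a pair of largest gain among those containing a pivot (an *MG iteration*).

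Ties are broken arbitrarily. For $\eta=0$ we also admit a *lazy* version, which uses MVP only when no pair containing a pivot has positive gain. As in the original analysis, arithmetic is exact and the algorithm stops only at an optimum, after which the sequence is constant.

Every iteration $t\ge2$ has positive gain. Indeed, a non-optimal point admits a feasible move $(j,k)$ with $G_j>G_k$. If $p$ is a free pivot, then $(j,p)$ or $(p,k)$ is such a move as well.

Since no further gain is possible on $B^{(t-1)}$, an MG iteration has exactly one *kept* pivot, one *dropped* pivot and one *new* variable.

For $0<\varepsilon<\Delta_0$, let $T(\varepsilon)$ be the first $t$ with $\Delta(\alpha^{(t)})\le\varepsilon$, and define

$$J=\lceil\log(\Delta_0/\varepsilon)\rceil,\qquad M=\ell J+\min\Big\{\frac{LR^2}{\varepsilon},\ \frac L\mu J\Big\}.$$

The greedy policy that searches all pairs needs $O(M)$ iterations, as will follow from Lemma 4.

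**Theorem 1** *Let $Q$ be any positive semi-definite matrix and let $\eta\in[0,1/2)$. Every sequence produced by HMG, or by its lazy version, has the following properties.*

*(i) It converges to an optimal point $\alpha^{(\infty)}$, and $\|\alpha^{(t)}-\alpha^{(\infty)}\|\le A\rho^t$ for some $A>0$ and $\rho\in(0,1)$.*

*(ii) If $\eta=0$ and $Q,v,C,\alpha^{(0)}$ are rational with total bit length $b$, then*
$$T(\varepsilon)=O\big(M\log^2(bM)\big).$$

*(iii) If $\eta>0$, then*
$$T(\varepsilon)=O\big(M\,[\ell+(\log\log(4/\eta))^2]\big).$$

*(iv) For all real data and all $\eta$,*
$$T(\varepsilon)=O\big(M\ell^4\log^2\ell\big).$$

The proof occupies Section 3.

### 2.3 Consequences

Glasmachers and Igel (2006, Theorem 7) show that pure MG, which never uses MVP, can stall after finitely many iterations. Until it stalls, it coincides with lazy HMG. Stalling is therefore its only way to fail.

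**Corollary 2** *Pure MG either stalls at a non-optimal point with both pivots at their bounds, or satisfies (i), (ii) and (iv) of Theorem 1.*

Part (ii) concerns an algorithm that changes two variables and does $O(\ell)$ selection work per iteration. Up to the squared logarithm, it needs $\ell+L/\mu$ iterations per halving of the gap. The dimension thus enters additively, whereas it multiplies the condition number in the published bound for GS-q. If $\mu_2$ is the Euclidean growth constant, then $\mu_2/\ell\le\mu\le\mu_2$. We know of no published bound of this form for an SMO rule on $\mathcal P$ with linear selection time.

Compared with (1), part (ii) replaces $\ell C$ by $R$, at the price of the logarithmic factor. For an SVM started at zero, $R\le7f^*$. To see this, put $\xi=Q^{1/2}\alpha$, so that $\|\alpha\|_1=f(\alpha)+\frac12\|\xi\|^2$. Identity (5) below gives $\frac12\|\xi-\xi^*\|^2\le f^*$ whenever $f(\alpha)\ge0$, in particular at $\alpha=0$. Hence $\|\alpha^*\|_1\le2f^*$ and $\|\alpha\|_1\le5f^*$. The leading term of (1) is therefore scaled by a constant times the square of the optimal regularized risk $f^*/(\ell C)$.

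## 3. Convergence of the Algorithm

We compare HMG with a benchmark gain that is always available on some pair. Iterations that fall far short of it have a rigid structure, which lets us count them with two potential functions. The count depends on how often the sizes of variables can be squared. We bound that number last.

### 3.1 Prerequisites

**Lemma 3** *After a clipped step on $\{i,j\}$, one of the two sizes is zero and the other is at most the previous value of $\delta_i+\delta_j$. Hence the step does not increase $\sum_k\psi(\delta_k)$ for any nondecreasing subadditive $\psi$ with $\psi(0)=0$. In particular, it does not increase the number of free variables.*

**Proof** If $i$ ends at a bound after a step of length $s$, then $\delta_i=\min\{s,C-s\}$ beforehand. The new size of $j$ is at most $\delta_j+s$ and at most $C-s$. ■

Define the benchmark $\gamma(\alpha)$ as the maximum of $s\nu-Ls^2/2$ over all feasible moves at $\alpha$. The next lemma is standard in substance. Its decomposition into pairs also underlies the analyses of List and Simon (2007) and Ramesh et al. (2023).

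**Lemma 4** *We have $\mu>0$. At every non-optimal feasible point,*
$$\gamma(\alpha)\ge\min\Big\{\frac{\Delta(\alpha)}{4\ell},\ \frac{\Delta(\alpha)^2}{2L\operatorname{dist}(\alpha)^2}\Big\}.$$

**Proof** For an optimal $\alpha^*$ and a feasible $\alpha$,

$$\Delta(\alpha)=\nabla f(\alpha^*)^T(\alpha^*-\alpha)+\tfrac12\|Q^{1/2}(\alpha-\alpha^*)\|^2, \tag{5}$$

and both terms are nonnegative. So a feasible point is optimal exactly if $\nabla f(\alpha^*)^T(\alpha^*-\alpha)=0$ and $Q^{1/2}(\alpha-\alpha^*)=0$. By Hoffman (1952), the distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the norm of the constraint violations. Thus $\operatorname{dist}\le H(\Delta+\sqrt{2\Delta})$ on the feasible set for some $H$. As $\Delta$ is bounded, $\mu>0$.

Now let $\alpha^*$ be nearest to $\alpha$, at distance $r$. Match positive with negative entries of $\beta^*-\beta$, exhausting at least one entry each time. This writes the vector as a sum of at most $\ell$ moves, each feasible at $\alpha$, with total length $r/2$.

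By concavity, the products of length and violation sum to at least $\Delta$. Moves with violation below $\Delta/r$ contribute at most $\Delta/2$. So some move has $\nu\ge\Delta/r$ and $s\nu\ge\Delta/(2\ell)$. Shortening it to length $\min\{s,\nu/L\}$ proves the claim. ■

**Definition 5** *A* stretch *is a finite interval $I$ of iterations $t\ge2$. Let $X_I$ be the set of all values $\delta_i$ and $\delta_i+\delta_j$ that exceed $\tau$ and occur at the points $\alpha^{(t)}$, $t\in I$. The* depth *of $I$ is the largest $d$ for which there are $c>0$ and $x_1,\dots,x_d\in X_I$ with*
$$cx_1\le\tfrac12,\qquad cx_{i+1}\le(cx_i)^2\quad(1\le i<d).$$
*If $X_I$ is empty, the depth is one.*

**Proposition 6** *Let $I$ be a stretch of depth $d$ and total gain $\Gamma$, with $\gamma(\alpha^{(t-1)})\ge\gamma_0>0$ for all $t\in I$. Put $E=\ell+\Gamma/\gamma_0$. Then $|I|=O(d^2E)$ if $\eta=0$, and $|I|=O((d^2+\ell)E)$ if $\eta>0$.*

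We prove this in Sections 3.2 to 3.4. Divide $f$ by $\gamma_0$ and measure lengths in units of $\sqrt{\gamma_0/L}$. This changes neither the selections nor the depth, so **in these three sections $L=\gamma_0=1$**.

At the start of every iteration of $I$ there is then a *witness*: a move $(j,k)$ with violation $\omega\ge1$ that is feasible with length $1/\omega$. This follows from $s\omega-s^2/2\ge1$. In particular $1/\omega\le\min\{1,C\}$.

Put $\theta=2^{-16}$. An iteration of $I$ is *small* if $g_t\le\theta$ and *large* otherwise. There are $O(E)$ large iterations.

A small iteration is *flat* if $\nu_t\le1/16$ and *steep* otherwise. **Steep iterations are clipped**, because an unclipped step gains at least $\nu_t^2/2$. Small MVP iterations are steep, because $\nu_t\ge\omega$.

The reflection $\beta\mapsto-\beta$ exchanges raising and lowering. We use this symmetry freely.

### 3.2 Iterations with Small Gain

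**Lemma 7** *(a) In a small MG iteration $t$, both pivots have size at most $4g_t\min\{1,C\}$. If $t$ is flat, both have size at most $s_t/4$.*

*(b) Let $t$ and $t+1$ be small, and let $t+1$ be an MG iteration. Then $s_t\le4\theta\min\{1,C\}$, neither variable of $B^{(t)}$ changes its nearest bound during step $t$, and the step is of one of two kinds:*

- *a* closing step, *in which both variables approach their nearest bounds and $\nu_t\ge1/2$;*
- *a* transfer step, *which is an MG step whose kept pivot moves away from its nearest bound while the new variable approaches its own.*

**Proof** We begin with an observation valid for any number $\omega\ge1$.

$(*)$ *Let $p$ be a pivot of a small MG iteration with gain $g$. If some $j$ with $G_j-G_p\ge\omega/2$ can be raised by $1/(2\omega)$, then $p$ is within $4g/\omega$ of its lower bound.*

Indeed, let $s$ be the smaller of $1/(2\omega)$ and the distance of $p$ to its lower bound. The move $(j,p)$ competes in the selection, so (2) gives $g\ge s\omega/2-s^2/2\ge s\omega/4$. Thus $s\le4g/\omega<1/(2\omega)$, which proves $(*)$.

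Take a witness $(j,k)$ with violation $\omega$ at the start of iteration $t$. Every pivot $p$ has $G_j-G_p\ge\omega/2$ or $G_p-G_k\ge\omega/2$. So $(*)$ or its mirror image gives the first claim of (a). The second follows from (3).

For (b), first let $t$ be an MVP iteration with move $(i,i')$. Then $G_i\ge G_j$, $G_{i'}\le G_k$ and $s_t\le2\theta/\omega$. After the step, the witness is still feasible with length $1/(2\omega)$. By (4), both $G_j-G_{i'}$ and $G_i-G_k$ are still at least $\omega/2$. Applying $(*)$ to iteration $t+1$ shows that $i'$ ends within $4\theta/\omega$ of its lower bound and $i$ within $4\theta/\omega$ of its upper bound. The step is closing.

Now let $t$ be an MG iteration with kept pivot $p$ and new variable $q$. By symmetry assume $G_j-G_p\ge\omega/2$, so that $p$ is within $4\theta/\omega$ of its lower bound. If $G_p-G_k\ge\omega/8$, the move $(p,k)$ of length $1/(8\omega)$ would be feasible and gain at least $1/128>\theta$. Hence $G_j-G_p\ge7\omega/8$.

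*Suppose $p$ is raised.* Then $G_q<G_p$, so $j$ does not move. By (4), both $G_j-G_p$ and $G_j-G_q$ are afterwards at least $7\omega/8-\sqrt{2\theta}\ge\omega/2$. By $(*)$, both $p$ and $q$ end within $4\theta/\omega$ of their lower bounds. So $s_t\le4\theta/\omega$, and this is a transfer step.

*Suppose $p$ is lowered.* Then $s_t\le4\theta/\omega$. Comparing the step with the move $(j,p)$ of the same length gives
$$s_t(G_q-G_p)\ge g_t\ge s_t(G_j-G_p)-s_t^2/2.$$
Hence $G_q\ge G_j-s_t/2$ and $\nu_t\ge1/2$. After the step, $G_j-G_p$ and $G_q-G_k$ are at least $\omega/2$, and the witness is feasible with length $1/(2\omega)$. As in the MVP case, the step is closing. ■

The next lemma treats a variable that reaches a bound and is immediately used again. The idea is that the algorithm could have bypassed it.

**Lemma 8** *Let $t$ and $t+1$ be as in Lemma 7(b). Suppose the pivot $x$ kept in iteration $t+1$ is at a bound after step $t$.*

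*(a) Suppose $t$ is an MG iteration with new variable $x$, and its kept pivot could have moved a further distance $r$ in the same direction. Then*
$$\nu_t\min\{s_t,\ s_{t+1}-s_t,\ r\}\le4s_t^2.$$

*(b) Suppose $t$ is a transfer step. If $t+1$ is flat, then $\nu_t\le4s_t$. If $t+1$ is a transfer step, then $t$ is flat.*

*(c) If $t$ is an MVP iteration, then $g_{t+1}\le s_t^2/2$.*

**Proof** By symmetry, step $t$ is a move $(p,x)$ and step $t+1$ is a move $(x,q)$ with $q\notin\{p,x\}$.

(a) We have $G_x>G_q$ after step $t$. By (4), $G_p-G_q>\nu_t-s_t$ before it. Let $e$ be the minimum in the claim, and assume $e>0$. The move $(p,q)$ of length $s_t+e\le2s_t$ was feasible in iteration $t$. Therefore
$$\nu_ts_t\ge g_t\ge(s_t+e)(\nu_t-s_t)-\tfrac12(s_t+e)^2\ge(s_t+e)\nu_t-4s_t^2.$$

(b) In a transfer step only the new variable can end at a bound, so (a) applies, with $r\ge s_t$. The pivot $p$ ends with size at least $s_t$. If $t+1$ is flat, Lemma 7(a) gives $s_{t+1}\ge4s_t$, and (a) yields $\nu_t\le4s_t$.

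Next suppose that $t+1$ is a transfer step and $t$ is steep. After step $t$ we have $G_p-G_x>1/16-4\theta>s_{t+1}$. The move $(p,q)$ of length $s_{t+1}\le4\theta C$ is feasible. By (2) it gains more than $\nu_{t+1}s_{t+1}\ge g_{t+1}$, a contradiction.

(c) The MVP rule gives $G_x\le G_q$ before step $t$. By (4), $\nu_{t+1}\le\sqrt{\kappa_{t+1}}\,s_t$. Hence
$$g_{t+1}\le\sqrt{\kappa_{t+1}}\,s_ts_{t+1}-\tfrac12\kappa_{t+1}s_{t+1}^2\le\tfrac12s_t^2.\qquad ■$$

### 3.3 Counting Free Variables

A *run* is a maximal interval of small MG iterations in $I$. Lemma 7(b) applies to each of its iterations except the last. An iteration of a run, other than the last, is *reducing* if its dropped pivot is at a bound.

Charging unproductive steps to the number of free variables is a familiar device (Lacoste-Julien and Jaggi, 2015; Karimireddy et al., 2019). Here it accounts for part of the small iterations.

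**Lemma 9** *There are $O(E)$ runs and $O(E)$ reducing iterations. The number of MVP iterations in $I$ is $O(E)$ if $\eta=0$, and $O(\ell E)$ if $\eta>0$.*

**Proof** Call a variable *big* if its size exceeds $\tau$. After iteration $t$, let $n_t$ and $n'_t$ be the numbers of free and of big variables. Let $h_t$ and $h'_t$ be the corresponding numbers outside $B^{(t)}$. We use the potential
$$Z_t=n_t+2n'_t\in[0,3\ell].$$

A run is *enclosed* if, within $I$, it is preceded by a small MVP iteration and followed by an MVP iteration. Every other run is adjacent to a large iteration or to an end of $I$, so there are $O(E)$ other runs.

Consider a run $u+1,\dots,w$ with $m$ reducing iterations. We will show that

$$Z_w\le Z_{u-1}-m-1\ \text{ if it is enclosed},\qquad Z_w\le Z_u-m+O(1)\ \text{ otherwise}. \tag{6}$$

*Free variables.* The new variable of a closing or transfer step is free. Hence $h_{w-1}=h_u-m$, $h_w\le h_u-m+1$ and $n_w\le h_u-m+3$. If the run is enclosed, step $u$ is closing, so $h_u=n_{u-1}-2$.

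For $\eta=0$ we have $n'=n$, and an enclosed run ends with $n_w=h_w$. This proves (6) for $\eta=0$.

*Big variables.* Let $\eta>0$, so that every MG iteration has a big pivot. Put $N=n'_{u-1}$ for an enclosed run and $N=n'_u+6$ otherwise. We claim that throughout the run

$$n'_t\le N,\qquad h'_t\le N-1\ \text{ if $t$ is flat},\qquad h'_t\le N-2\ \text{ if $t$ is flat and }t<w. \tag{7}$$

We use induction on $t$. For an enclosed run it starts at the closing step $u$. For any other run, (7) is trivial for $t\le u+2$. There are three cases.

1. *Step $t$ is steep and $t-1$ is flat.* Then $h'_t\le h'_{t-1}+1\le N-1$. Since $t$ is clipped, $n'_t\le N$.

2. *Both steps are steep.* One pivot of $t$ is at a bound and the other is big. If the big one is kept, the clipped step cannot increase $n'$. If the other is kept, Lemma 3 gives the same conclusion.

3. *Step $t$ is flat.* If $t<w$, it is a transfer step, and its new variable has size at least $s_t>4\tau$ by Lemma 7(a). So (7) follows once we show that, before the step, at most $N-1$ variables other than the kept pivot $x$ are big.

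   This is clear if $t-1$ is flat or $x$ is big. Otherwise $t-1$ is steep, $x$ is at a bound, the other pivot has size $W>\tau$, and $s_t\ge4W$. It suffices to show $h'_{t-1}\le N-2$. By Lemma 8(b), step $t-1$ is closing. If $s_{t-1}>\tau$, both its variables were big, and $h'_{t-1}=n'_{t-2}-2\le N-2$.

   So let $s_{t-1}\le\tau$. Then $t-1$ is not an MVP iteration, since Lemmas 7(a) and 8(c) would give $W\le4g_t\le2s_{t-1}^2\le\tau$. Nor is $x$ its new variable, since Lemma 8(a) with $r=W$ would give $\nu_{t-1}\le4s_{t-1}<1/2$. Thus $x$ is the kept pivot of $t-1$ and had size $s_{t-1}\in(0,\tau]$, so the dropped pivot of $t-1$ was big. Both were free, so step $t-2$ was unclipped and hence flat. The new variable of $t-1$ had size $s_{t-1}+W>\tau$. Therefore $h'_{t-1}\le h'_{t-2}\le N-2$.

This proves (7), and with it (6) for runs that are not enclosed.

An enclosed run ends with $n'_w=h'_w$. If $w$ or $w-1$ is flat, then (7) and case 1 give $n'_w\le N-1$. Together with $n_w\le n_{u-1}-m+1$, this yields (6). If both are steep, then $n'_w\le N$, and Lemma 3 gives
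$$n_w\le n_{w-1}\le h_{w-1}+1=n_{u-1}-m-1.$$
Again (6) follows.

*Summation.* A small MVP iteration followed by an MVP iteration is clipped and leaves no big variable in its working set. It therefore does not increase $Z$. For $\eta=0$ it decreases $Z$: both variables end at bounds, and both were free because $0<s_t\le2\theta/\omega<C$.

Only $O(E)$ iterations are covered neither by this observation nor by (6), and each increases $Z$ by at most six. Summing over $I$ proves all claims except the bound on MVP iterations for $\eta>0$.

*MVP iterations for $\eta>0$.* The small MVP iterations form $O(E)$ intervals. It suffices to show that any $\ell+1$ consecutive ones gain at least $3/32$ in total. The argument is a quantitative form of the counting in Lin (2001); compare also the short step chains of Rinaldi and Zeffiro (2023).

Take a witness $(j,k)$ at the start. Consider the steps that begin while the accumulated length is at most $1/(4\omega)$. When such a step begins, $j$ can still be raised, $k$ can still be lowered, and all differences of derivatives have changed by at most $\omega/4$. So the step has violation at least $3\omega/4$. In terms of the initial derivatives, it raises a variable with $G_i\ge G_j-\omega/4$ and lowers one with $G_{i'}\le G_k+\omega/4$.

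Thus no variable moves in both directions during these steps. Each of them is clipped, so there are at most $\ell$. Their total length therefore exceeds $1/(4\omega)$, and (3) gives the required gain. ■

### 3.4 The Remaining Iterations

A *segment* is a maximal interval of iterations of a run that are neither reducing nor last. By Lemma 9 there are $O(E)$ segments, and they contain all but $O(E)$ of the MG iterations. Within a segment the number of free variables outside the working set is constant, so we must follow the sizes themselves.

Let $P_t$ be the size of the new variable before step $t$. Let $W_t$ be the sum of the two sizes in $B^{(t)}$ after the step. By Lemma 7, $P_t,W_{t-1},W_t\le8\theta$ for $t$ in a segment.

**Lemma 10** *Let $t,\dots,t+3$ belong to a segment. Then $W_t>\tau$, and the following hold.*

*(a) If $t$ is a transfer step, its dropped pivot has size at most $P_t$, and $W_{t-1}\le32W_t^2$.*

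*(b) If $t$ is a closing step and $t-1$ belongs to the segment, then $t-1$ is a transfer step and $W_t\le P_t$. Moreover,*
$$W_t\le128P_t^2\qquad\text{or}\qquad W_{t-1}\le2P_t.$$

**Proof** Iteration $t+1$ has a free pivot, and a big one if $\eta>0$. Hence $W_t>\tau$.

All dropped pivots in a segment are free. So if a clipped step is followed by a step of the segment, the latter keeps a pivot that is at a bound, and it must be a transfer step. This has two consequences.

First, a transfer step followed by one more step of the segment is flat. This is automatic if it is unclipped, and follows from Lemma 8(b) otherwise.

Second, a transfer step $i$ followed by two more steps of the segment satisfies $\nu_i\le4s_i$. If it is unclipped, then $\nu_i\le s_i$. Otherwise $i+1$ is a flat transfer step, and Lemma 8(b) applies. With Lemma 7(a) and (3) we obtain

$$W_{i-1}\le8g_i\le32s_i^2. \tag{8}$$

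Part (a) follows, since $s_t\le W_t$ and $32s_t^2\le s_t\le P_t$.

In (b), step $t-1$ cannot be clipped, so it is an unclipped transfer step. The two pivots of $t$ thus have equal derivatives, and their nearest bounds are both lower or both upper. Let $a$ and $a'$ be the sizes of the kept and the dropped pivot, and write $P=P_t$. Then $s_t=\min\{a,P\}$, $W_t=|a-P|$ and $\nu_t\ge1/2$.

*Case $a\le P$ and $a'<P$.* Then $W_t\le P$ and $W_{t-1}=a+a'\le2P$.

*Case $a\le P\le a'$.* The dropped pivot could have been moved by $P$ against the new variable, with the same violation. So $P\nu_t-P^2/2\le g_t\le a\nu_t$, which gives $W_t\le P^2$.

*Case $a>P$.* The new variable ends at a bound and is kept in the transfer step $t+1$. Lemma 8(a) gives
$$\min\{P,\ s_{t+1}-P,\ W_t\}\le8P^2<P.$$
So either $W_t\le8P^2$ or $s_{t+1}\le2P$. In the latter case, (8) for $i=t+1$ gives $W_t\le128P^2$.

Since $128P^2\le P$, we have $W_t\le P$ in all cases. ■

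**Proof of Proposition 6** Trim each segment by deleting its last three iterations, and then its first one if that is a closing step. This deletes $O(E)$ iterations in total. By Lemma 10(b), what remains splits into *rounds*. A round is a transfer step together with the following closing step, if there is one in the trimmed segment. It suffices to show that there are $O(d^2E)$ rounds.

For $0<x\le8\theta$ define
$$\lambda(x)=\log\log\frac1{128x}.$$
Then $x\le128x'^2$ is equivalent to $\lambda(x)\ge\lambda(x')+1$. Call $\lfloor4\lambda(x)\rfloor$ the *band* of $x$. The elements of $X_I\cap(0,8\theta]$ occupy at most $5d$ bands, because representatives of every fifth occupied band form a sequence as in Definition 5 with $c=128$.

A round is a *collapse* if it ends with a closing step $t$ such that $\lambda(W_t)\ge\lambda(P_t)+1/2$.

Every other round decreases $\lambda(W)$ by at least $1/2$. For a single transfer step this follows from Lemma 10(a). For a round $t-1,t$ that is not a collapse, the first alternative of Lemma 10(b) fails. Thus $W_{t-2}\le32W_{t-1}^2\le128P_t^2$, and
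$$\lambda(W_t)<\lambda(P_t)+\tfrac12\le\lambda(W_{t-2})-\tfrac12.$$
Consequently, at most $5d$ consecutive rounds of a segment pass without a collapse.

It remains to show that there are $O(dE)$ collapses. Fix an occupied band $e$, and consider the collapses with $P_t$ in that band. Define $\sigma$ by $\lambda(\sigma)=(e+1)/4$. These collapses have $P_t\ge\sigma$ and $\lambda(W_t)\ge\lambda(\sigma)+1/4$. Since $128\sigma\le2^{-6}$,
$$W_t/\sigma\le(128\sigma)^{2^{1/4}-1}\le\tfrac12.$$

Let $\psi(x)=\min\{x/\sigma,1\}$, and define after iteration $t$
$$\Psi_t=\sum_i\psi(\delta_i),\qquad \Phi_t=\psi(W_t)+\sum_{i\notin B^{(t)}}\psi(\delta_i).$$
Then $0\le\Psi_t\le\ell$ and $\Psi_t-1\le\Phi_t\le\Psi_t$.

Consider a step of a trimmed segment whose kept and dropped pivots have sizes $a$ and $a'$. For a transfer step, $W_t=a+P_t$ and $a'\le P_t$. Concavity of $\psi$ gives
$$\Phi_t-\Phi_{t-1}=[\psi(a+P_t)-\psi(P_t)]-[\psi(a+a')-\psi(a')]\le0.$$
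For a closing step,
$$\Phi_t-\Phi_{t-1}=[\psi(W_t)-\psi(P_t)]-[\psi(a+a')-\psi(a')]\le\psi(W_t)-\psi(P_t)\le0,$$
and the decrease is at least $1/2$ for each collapse under consideration.

Over a trimmed segment, $\Psi$ therefore increases by at most one minus half the number of these collapses. Small MVP iterations do not increase $\Psi$, by Lemma 3. Each of the $O(E)$ other iterations increases it by at most two. Hence there are $O(E)$ collapses per band and $O(dE)$ in total.

The number of rounds is thus $O(d^2E)$. Lemma 9 accounts for the MVP iterations. ■

### 3.5 Bounding the Depth

We return to the original units. For real data and $\eta=0$, positive sizes can be arbitrarily small. The depth is nevertheless limited, because all sizes are polynomials in few parameters.

Part (c) below plays the role that Goemans' lemma plays in the analysis of the discrete Newton method (see Radzik, 1998). Its proof counts subset sums of products, in the manner of Shoup and Smolensky (1997).

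**Lemma 11** *The depth $d$ of a nonempty stretch $I$ satisfies:*

*(a) $d=O(\log\log(4/\eta))$ if $\eta>0$;*

*(b) $d=O(\log(bT))$ if the input is rational of bit length $b$ and $I\subseteq\{2,\dots,T\}$;*

*(c) $d=O(\ell^2\log(\ell|I|))$ in all cases.*

**Proof** Take $c,x_1,\dots,x_d$ as in Definition 5 and put $\zeta_i=cx_i$. From $\zeta_d\le\zeta_1^{2^{d-1}}$ and $\zeta_1\le1/2$ we get
$$2^{d-1}\le1+\log(x_1/x_d).$$
Part (a) follows because $X_I\subseteq(\eta C,C]$.

For (b), the input numbers have a common denominator $D\le2^b$ and absolute values at most $2^b$. Keep a common denominator of the iterate that is a multiple of $D$. A clipped step preserves it. An unclipped step has length $\nu_t/\kappa_t$, so it suffices to multiply the denominator by the integer $D\kappa_t\le2^{2b+2}$. Hence $x_1/x_d\le2^{O(bT)}$.

For (c), put $T=|I|$. Take as parameters the entries of $K$, the numbers $y_iv_i$, the reciprocals of the nonzero curvatures, the coordinates of $\beta$ at the start of $I$, and $C$ and $c$. There are $m\le4\ell^2$ of them.

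Along the given trajectory, every coordinate is the value of an integer polynomial in these parameters. Indeed, a step length is either the distance of a coordinate to a bound or $\kappa_{ij}^{-1}(G_i-G_j)$, where $G_i=y_iv_i-\sum_kK_{ik}\beta_k$. Call the sum of the absolute values of the coefficients the *norm* of a polynomial. One step raises the maximal degree by at most two and multiplies the maximal norm by at most $4\ell$. So each $\zeta_i$ is the value of an integer polynomial of degree at most $q=2T+2$ and norm at most $H=(4\ell)^{T+1}$.

By induction, $\zeta_i\le\zeta_1\prod_{k<i}\zeta_k$. Compare the products $\prod_{i\in S}\zeta_i$ for two different sets $S\subseteq\{1,\dots,d\}$. The largest index at which the sets differ shows that the products differ by a factor of at least two. Consequently, the $2^{2^d}$ subset sums of these $2^d$ products are distinct.

Each such sum is the value of an integer polynomial of degree at most $dq$ and norm at most $(1+H)^d$. Counting these polynomials gives
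$$2^{2^d}\le\big(2(1+H)^d+1\big)^{(dq+1)^m}.$$
Taking logarithms twice,
$$d\le m\log(dq+1)+\log\big(d\log(1+H)+2\big).$$
Thus $d=O(\ell^2\log(d\ell T))$, which implies (c). ■

### 3.6 Convergence of the HMG Algorithm

**Proof of Theorem 1** For $D=2^{-i}\Delta_0$ with $i\ge0$, let the *phase* $I_D$ consist of the iterations $t\ge2$ with $D/2<\Delta(\alpha^{(t-1)})\le D$. Its total gain is at most $D$. By Lemma 4, throughout the phase we may take
$$\gamma_0=\frac{D}{8M_D},\qquad M_D=\ell+\min\Big\{\frac{LR^2}{D},\frac L\mu\Big\}.$$
So $E\le9M_D$ for every stretch within $I_D$.

The iterations $2,\dots,T(\varepsilon)$ lie in the first $J$ phases. These have $D>\varepsilon$, so their values $M_D$ sum to at most $2M$. This also proves the bound $O(M)$ for exhaustive search, which gains at least $\gamma_0$ in every iteration.

We first prove (iv). Put $T_0=c_0\ell^6$ for an integer constant $c_0$. By Proposition 6 and Lemma 11(c), a stretch within a phase that has at most $T_0$ iterations and gain $\Gamma$ has length at most
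$$\Lambda(\ell+\Gamma/\gamma_0),\qquad\text{where }\Lambda=O(\ell^4\log^2(\ell T_0)).$$
Choose the absolute constant $c_0$ so large that $\Lambda\ell\le T_0/2$. A stretch of length exactly $T_0$ then satisfies $T_0\le2\Lambda\Gamma/\gamma_0$. In particular, every phase is finite. Cutting it into such stretches and one remainder yields

$$|I_D|=O(M_D\,\ell^4\log^2\ell). \tag{9}$$

Summing over the phases proves (iv).

Part (iii) follows by applying Proposition 6 and Lemma 11(a) to each phase.

For (ii), write $T=T(\varepsilon)$ and apply Proposition 6 and Lemma 11(b) to the phases truncated at $T$. This gives $T=O(M\log^2(bT))$. Since $\log^2x=O(\sqrt x)$ for $x\ge1$, it follows that $T=O(bM^2)$. Substituting this into the logarithm proves (ii).

Finally, $M_D\le\ell+L/\mu$, so (9) bounds the lengths of all phases uniformly. The gaps, and with them the gains $g_t$, therefore decay geometrically. If $\kappa_t>0$, then $s_t\le\sqrt{2g_t/\kappa_t}$ by (3). If $\kappa_t=0$, then $s_t=g_t/\nu_t$, and by (4) the violation of this pair never changes. In both cases the denominator belongs to a fixed finite set of positive numbers. Hence the step lengths decay geometrically too. The sequence converges at a geometric rate, and its limit has gap zero. This proves (i). ■

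## 4. A Lower Bound

The repeated squaring allowed for in the proof does occur. The following example uses the freedom to choose $v$ and $z$ in $\mathcal P$.

**Theorem 12** *For every $n\ge1$ there is a rational instance with $\ell=4n+3$ and a starting configuration such that, for $\varepsilon=1/2$, we have $M=O(\ell)$ and $\log b=O(\ell)$, while HMG with $\eta=0$ needs $\Omega(\ell^2)$ iterations. In particular, $T(\varepsilon)=\Omega(M\log(bM))$.*

**Proof** Take $C=1$ and all labels $+1$. Put $S_1=1/(100\ell)$ and $S_{r+1}=S_r^4$. Let $c_r=(S_{r+1}-S_{r+2})/S_r^2$ for $r<n$ and $c_n=S_n^2$. Then
$$0<c_r\le S_r^2,\qquad\sum_{k=r}^nc_kS_k^2=S_{r+1}.$$

The variables are $a,e,e'$ and $x_i,u_i,p_i,w_i$ for $1\le i\le n$. We call the $p_i$ and $w_i$ *sinks*. The objective is
$$f=3\sum_i(p_i+w_i)+2e+e'-\sum_rS_ru_r-\frac12\sum_i\Big(x_i-\sum_rc_ru_r\Big)^2,$$
for which $L=2$ is valid. Start with the working set $\{a,x_1\}$ at
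$$a=e=0,\quad e'=1,\quad x_i=S_1,\quad p_i=1-S_1,\quad u_r=S_r^2,\quad w_r=1-S_r^2-S_{n+1},$$
and let $z$ be the sum of these values.

We claim that the algorithm passes through $n$ generations of $2n+2$ steps each. Generation $r$ starts with $a=0$, $x_i=1-p_i=S_r$ for all $i$, and $u_1=\dots=u_{r-1}=0$. It carries the amount $S_r-S_{r+1}$ from each $x_i$ through $a$ to a different $p_j$. It then carries $S_r^2$ from $u_r$ through $a$ to $w_r$. Every working set in this sequence ends with a free variable, so MVP is never used.

Until $u_r$ moves, the derivatives are $0$ at $a$, $S_{r+1}-x_i$ at $x_i$, a number in $[-S_k,0)$ at $u_k$, and $3$ at the sinks. Three situations arise.

1. *The pivots are $a=0$ and a sink within $S_{r+1}$ of its upper bound.* Moves with the sink gain at most $4S_r^4$. Raising $a$ against $u_k$, $k\ge r$, gains at most $S_k^3$. Raising it against a variable $x_i=S_r$ gains $(S_r-S_{r+1})^2/2$ with length $S_r-S_{r+1}$, and this is best if such an $x_i$ remains. If none remains, the best move empties $u_r$ into $a$ and gains at least $S_r^3/2$.

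2. *The pivots are $a=S_r-S_{r+1}$ and $x_i=S_{r+1}$.* Emptying $a$ into a sink $p_j=1-S_r$ gains $3a$. Emptying it into $e$ gains $2a$, and every other move gains at most $6S_r^2$.

3. *The pivots are $a=S_r^2$ and $u_r=0$.* Now all variables that can be lowered have derivative at least $-S_{r+1}$. Emptying $a$ into $w_r$ gains $3a$. Emptying it into $e$ gains $2a$, and every other move gains at most $3S_{r+1}$.

This proves the claim. During these $2n(n+1)$ steps, $e$ and $e'$ do not move. Exchanging their values would gain one, so the gap stays at least one.

It remains to bound $M$. The quantity $3z-f$ is at least the sum of the variables that are not sinks, and initially it is at most three. Hence $\Delta_0\le3$, and on the level set those variables sum to at most three. Since $z\ge2n$, the distances of the sinks to their upper bounds also sum to at most three. So $R\le12$ and $M=O(\ell)$. Finally, $b\le4^n\ell^{O(1)}$. ■

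## 5. Conclusion

HMG needs neither a positive safety margin nor any definiteness assumption. It converges linearly on every instance of $\mathcal P$, and pure MG can fail only by stalling in finite time. With margin zero and rational data, reusing a variable costs at most a squared logarithm relative to the bound for exhaustive search.

The results assume exact arithmetic and no shrinking, and the absolute constants are large. Theorem 12 leaves two gaps. The worst-case overhead lies between $\log(bM)$ and its square for rational data, and between $\ell$ and $\ell^4\log^2\ell$ for real data.
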